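\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{Sharp Cluster Recovery for Personalized Federated Learning via Convex Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a sum-of-norms penalty, with weight $\lambda$, recovers $K$ hidden clusters among $N$ users whose costs on $\R^d$ are $\mu$-strongly convex and $L$-smooth. Earlier guarantees bound $\lambda$ from below by a quantity that itself depends on $\lambda$ and on the solution. We find the exact worst-case bound. If the minimizers within each cluster are $\epsilon$-close, and the smallest cluster holds a fraction $\alpha$ of the users, the bound is $\lambda N\geq L\epsilon/(1-\kappa(1-\alpha))$, where $\kappa=L/\mu$. The condition number $1/(1-\alpha)$ is critical: above it, recovery can fail for every $\lambda$, at any separation of the clusters. We also determine the largest admissible $\lambda$ in every dimension, up to a factor of $8$. For equal clusters and $\kappa\leq 1+1/(2K)$, the required ratio of separation to $\epsilon$ is of order $K^{1-1/d}$, whereas earlier guarantees need order $K$ even when $\kappa=1$. Finally, we show that smoothing the costs removes the restriction on $\kappa$ and keeps the problem convex.
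\end{abstract}

\section{Introduction}

In federated learning (FL), users train models together while keeping their data private \cite{McMahan}. When the users fall into groups with different data distributions, a single model may serve them poorly, and one would like to learn one model per group without knowing the groups. For this purpose, Armacki, Bajovic, Jakovetic and Kar \cite{ABJK} proposed to solve
\begin{equation}\label{eq:main}
\min_{x_1,\ldots,x_N\in\R^d}\ \sum_{i=1}^N f_i(x_i)+\lambda\sum_{i<j}\|x_i-x_j\|,
\end{equation}
where $f_i$ is the convex cost of user $i$ and $\lambda>0$.\footnote{The objective displayed in \cite{ABJK} differs from \eqref{eq:main} by constant factors in front of the two sums. We use the scaling that matches the optimality conditions and the bounds of that paper.} Problem \eqref{eq:main} is the network lasso \cite{Hallac} on the complete graph. For $f_i(x)=\frac12\|x-a_i\|^2$, it is convex clustering \cite{Hocking}.

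The main result of \cite{ABJK} is that \eqref{eq:main} recovers the groups when $\lambda$ lies between two bounds. The lower bound makes the models agree within each cluster, and the upper bound keeps different clusters apart. Both bounds are evaluated at the solution of an auxiliary problem that involves $\lambda$. It is therefore unclear whether a suitable $\lambda$ exists, even for tight and distant clusters. The difficulty is that the penalty pulls each cluster away from its own optimum. Users with different curvatures react differently to this pull, so raising $\lambda$ also raises the disagreement that $\lambda$ has to overcome.

In this paper, we describe the recovery range through parameters of the costs alone. Let the costs be $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. Let $\epsilon$ bound the distances between the users' minimizers within a cluster, let the clusters' minimizers be $\delta$ apart, and let $\alpha$ be the fraction of users in the smallest cluster. For $\kappa<1/(1-\alpha)$, we prove that \eqref{eq:main} recovers the clusters whenever
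\begin{equation}\label{eq:range}
\frac{L\epsilon}{1-\kappa(1-\alpha)}\ \leq\ \lambda N\ <\ \max\Big\{1,\frac Q4\Big\}\,\mu\delta .
\end{equation}
Here $Q$ depends only on $d$ and on the cluster proportions, and $Q=K^{1/d}$ for $K$ clusters of equal size.

Our contributions are as follows. First, we prove the lower bound in \eqref{eq:range} and show that it is exact, in every dimension and for all cluster proportions. The proof needs a new dual certificate, since the one used in \cite{ABJK,Panahi,SAGP} can be infeasible at this bound.

Second, we show that $\kappa=1/(1-\alpha)$ is a true threshold. Above it, there are costs for which no $\lambda>0$ recovers the clusters, although $\epsilon=0$ and $\delta$ is arbitrarily large.

Third, we prove the upper bound in \eqref{eq:range}, which is optimal up to a factor of $8$ in every dimension. A version for general differentiable convex costs strengthens \cite[Theorem 2]{ABJK} under weaker hypotheses.

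Finally, we give a convex variant of \eqref{eq:main} that recovers the clusters for all strongly convex costs, including nonsmooth ones.

Among earlier works, the closest is that of Shahriari-Mehr, Aliakbari, Graell i Amat and Panahi \cite[Theorems 4.6 and 4.9]{SAGP}, which is the strongest guarantee for general costs that we know of. It is stated for equal clusters, with a remark on unequal ones. It establishes the upper bound $\lambda N<\mu\delta$, and shows it to be tight when the clusters form a regular simplex, which requires $d\geq K-1$. Thus the term $1$ in the maximum in \eqref{eq:range}, and its tightness, are due to \cite{SAGP}. Their lower bound, like that of \cite{ABJK}, depends on the solution. Yagishita and Gotoh \cite{YG} give explicit bounds for the weighted network lasso, but their hypothesis cannot hold for uniform weights and equal clusters \cite[Remark 4.10]{SAGP}. Zamani, Glineur and Hendrickx \cite{ZGH} work with the same information as we do, namely the minimizers and curvature bounds of the costs, in order to locate the minimizer of a sum.

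For convex clustering itself, recovery ranges appear in \cite{Panahi,Sun}. Clusters are characterized through dual certificates in \cite{Chiquet,Jiang,DM}, and are enclosed in balls in \cite{NM,DM}. We use both of these ideas. In this special case, with equal clusters, the range in \cite{Sun} is nonempty when $\delta/\epsilon>2(K-1)$, and the range in \cite{SAGP} when $\delta/\epsilon>K$. Ours is nonempty when $\delta/\epsilon>\min\{K,4K^{1-1/d}\}$.

\textbf{Paper organization}. Section~\ref{sec:problem} states the assumptions and recalls the known guarantees. Section~\ref{sec:theory} proves \eqref{eq:range} and its sharpness. Section~\ref{sec:smooth} treats arbitrary condition numbers, and Section~\ref{sec:conclusion} lists what remains open. The Appendix works out two special cases.

\textbf{Notation}. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $[N]=\{1,\ldots,N\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The average of a finite family of vectors $u_i$ is $\bar u$.

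\section{Problem formulation}\label{sec:problem}

The users are partitioned into $K\geq2$ nonempty clusters $C_1,\ldots,C_K$. We set
\[
n_k=|C_k|,\qquad \pi_k=\frac{n_k}{N},\qquad \alpha=\min_k\pi_k\leq\frac12,\qquad g_k=\frac1{n_k}\sum_{i\in C_k}f_i,\qquad \gamma=\lambda N>0 .
\]

\begin{assumption}\label{as:cost}
Each $f_i:\R^d\to\R$ is $\mu$-strongly convex and $L$-smooth, where $0<\mu\leq L$.
\end{assumption}

Denote the minimizer of $f_i$ by $a_i$, and that of $g_k$ by $\theta_k$. Thus $a_i$ is the model that user $i$ learns alone, and $\theta_k$ is the model that cluster $k$ would learn if its members were known.

\begin{assumption}\label{as:cluster}
There are $\epsilon\geq0$ and $\delta>0$ such that $\|a_i-a_j\|\leq\epsilon$ whenever $i$ and $j$ belong to the same cluster, and $\|\theta_k-\theta_l\|\geq\delta$ whenever $k\neq l$.
\end{assumption}

Under Assumption~\ref{as:cost}, problem \eqref{eq:main} has a unique solution $\{x_i^\star\}$. We say that it \emph{recovers the clusters} if $x_i^\star=x_j^\star$ holds exactly when $i$ and $j$ belong to the same cluster. Our bounds involve the quantities
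\begin{equation}\label{eq:param}
\sigma=1-\kappa(1-\alpha)=\alpha-(\kappa-1)(1-\alpha),\qquad
Q=\min_{2\leq s\leq K}\frac{s^{1/d}}{\Pi_s},\qquad M=\max\Big\{1,\frac Q4\Big\},
\end{equation}
where $\Pi_s$ is the sum of the $s$ largest $\pi_k$. For equal clusters, $\Pi_s=s/K$ and $Q=K^{1/d}$.

We use two standard facts. First, for differentiable convex costs, $\{x_i\}$ solves \eqref{eq:main} if and only if
\begin{equation}\label{eq:kkt}
\nabla f_i(x_i)+\lambda\sum_{j\neq i}r_{ij}=0,\qquad i\in[N],
\end{equation}
for some subgradients $r_{ij}=-r_{ji}$ of the norm at $x_i-x_j$. This means that $\|r_{ij}\|\leq1$, and that $r_{ij}=(x_i-x_j)/\|x_i-x_j\|$ when $x_i\neq x_j$.

Second, let $f$ be $\mu$-strongly convex and $L$-smooth with minimizer $a$, and put $u=x-a$ and $v=\nabla f(x)$. Then $(\mu+L)\langle u,v\rangle\geq\mu L\|u\|^2+\|v\|^2$, by \cite[Theorem 2.1.12]{Nesterov}. Completing the square gives
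\begin{equation}\label{eq:ball}
\|v-\bar Lu\|\leq h\|u\|,\qquad\text{where }\ \bar L=\frac{L+\mu}2,\quad h=\frac{L-\mu}2 .
\end{equation}
In particular,
\begin{equation}\label{eq:conseq}
\langle u,v\rangle\geq\mu\|u\|^2,\qquad \mu\|u\|\leq\|v\|,\qquad \|v-\mu u\|\leq 2h\|u\|\leq(\kappa-1)\|v\| .
\end{equation}

Restricting \eqref{eq:main} to one model per cluster, and dividing by $N$, gives the auxiliary problem of \cite{ABJK},
\begin{equation}\label{eq:aux}
\min_{w_1,\ldots,w_K\in\R^d}\ \sum_{k=1}^K\pi_kg_k(w_k)+\gamma\sum_{k<l}\pi_k\pi_l\|w_k-w_l\| .
\end{equation}
Let $\{w_k^\star\}$ be a solution of \eqref{eq:aux}. By \cite[Theorem 1]{ABJK}, assigning $w_k^\star$ to the users in $C_k$ solves \eqref{eq:main} if
\begin{equation}\label{eq:old1}
\max_{i,j\in C_k}\|\nabla f_i(w_k^\star)-\nabla f_j(w_k^\star)\|\leq\pi_k\gamma,\qquad k\in[K].
\end{equation}
By \cite[Theorem 2]{ABJK}, the $w_k^\star$ are distinct if
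\begin{equation}\label{eq:old2}
\gamma<\frac{\Delta}{2(1-\alpha)},\qquad\text{where }\ \Delta=\min_{k\neq l}\|\nabla g_k(w_k^\star)-\nabla g_l(w_k^\star)\| .
\end{equation}
The guarantee of \cite{SAGP} keeps \eqref{eq:old1}, extended to subgradients, and replaces \eqref{eq:old2} by $\gamma<\mu\delta$.

\section{Theoretical guarantees for sharp cluster recovery}\label{sec:theory}

We first show when the models agree within clusters, then when they differ across clusters, and finally that the two conditions are sharp.

\begin{theorem}\label{th:fusion}
Let Assumption~\ref{as:cost} hold. Let $C$ be any set of at least $\alpha N$ users such that $\|a_i-a_j\|\leq\epsilon$ for all $i,j\in C$. If
\begin{equation}\label{eq:lower}
L\epsilon\leq\sigma\gamma,
\end{equation}
then $x_i^\star=x_j^\star$ for all $i,j\in C$.
\end{theorem}

\begin{remark}
Theorem~\ref{th:fusion} cannot be obtained by bounding the left-hand side of \eqref{eq:old1}. The Appendix gives costs that satisfy \eqref{eq:lower} and violate \eqref{eq:old1}.
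\end{remark}

The proof rests on two lemmas. The first is the certificate argument of Chiquet, Gutierrez and Rigaill \cite{Chiquet} (see \cite[Theorem 1]{Jiang}), written for general costs.

\begin{lemma}\label{lem:cert}
Let Assumption~\ref{as:cost} hold, and let $C\subseteq[N]$ have $n\geq1$ elements. Let $\{\hat x_i\}$ solve \eqref{eq:main} under the constraint that the users in $C$ share one model. Call this model $w$, and put $v_i=\nabla f_i(w)$ for $i\in C$. Then $\|\bar v\|\leq\lambda(N-n)$. Moreover, $\{\hat x_i\}$ solves \eqref{eq:main} if there are vectors $R_{ij}$, $i,j\in C$, of norm at most $\lambda n$, such that
\begin{equation}\label{eq:flow}
R_{ij}=-R_{ji},\qquad \frac1n\sum_{j\in C}R_{ij}=v_i-\bar v .
\end{equation}
\end{lemma}

\begin{proof}
The optimality conditions of the constrained problem provide subgradients $q_j$ of the norm at $w-\hat x_j$, and $r_{jj'}=-r_{j'j}$ at $\hat x_j-\hat x_{j'}$, for $j,j'\notin C$, such that
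\[
\bar v+\lambda\sum_{j\notin C}q_j=0,\qquad
\nabla f_j(\hat x_j)-\lambda nq_j+\lambda\sum_{j'\notin C\cup\{j\}}r_{jj'}=0\quad(j\notin C).
\]
The first equation gives the bound on $\|\bar v\|$. Put $r_{ij}=-r_{ji}=q_j$ for $i\in C$, $j\notin C$, and $r_{ij}=-R_{ij}/(\lambda n)$ for $i,j\in C$. These are valid subgradients, and they satisfy \eqref{eq:kkt}.
\end{proof}

The usual choice $R_{ij}=v_i-v_j$ leads to \eqref{eq:old1}. The next lemma improves it by a correction that is quadratic in the users' minimizers.

\begin{lemma}\label{lem:key}
Let $(u_i,v_i)$, $i\in C$, be $n$ pairs of vectors, each satisfying \eqref{eq:ball}. Suppose that $\|u_i-u_j\|\leq\epsilon$ for all $i,j$, that $\|\bar v\|\leq G$, and that
\[
\Gamma:=L\epsilon+(\kappa-1)G\leq G .
\]
Then \eqref{eq:flow} has a solution with $\|R_{ij}\|\leq\Gamma$ for all $i,j$.
\end{lemma}

\begin{proof}
If $\epsilon=0$, all the $u_i$ equal one vector $u$, and averaging \eqref{eq:ball} gives $\mu\|u\|\leq\|\bar v\|\leq G$. Hence $R_{ij}=v_i-v_j$ has norm at most $2h\|u\|\leq(\kappa-1)G$. If $\epsilon>0$, we divide all vectors and $G$ by $\epsilon$, and so assume that $\epsilon=1$.

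\emph{Step 1: constants.} Put
\[
P=\frac G\mu,\qquad \beta=\frac h{\bar L}=\frac{\kappa-1}{\kappa+1},\qquad B=2-\frac1{P+1},\qquad
\chi=\frac{B(P-1)}{2P}=B-1-\frac1{2P}.
\]
Then $\Gamma=\bar L\,(1+\beta(2P+1))$, and the hypothesis $\Gamma\leq G$ reads $\kappa\leq2P/(P+1)$. It follows that
\[
P\geq1,\qquad 1\leq B\leq2,\qquad \chi\geq0,\qquad \kappa-1\leq\frac{P-1}{P+1},\qquad \beta\leq\frac{P-1}{3P+1}\leq\frac13 .
\]
We will need the four inequalities
\begin{equation}\label{eq:const}
\frac{\kappa-1}{2P}\leq\chi,\qquad 2\chi\leq B-\frac1P,\qquad \beta B^2\leq2\chi,\qquad \beta\Big(B+1+\frac1{2P}\Big)\leq1 .
\end{equation}
The first two follow from $\kappa-1\leq P-1$ and $B\geq1$. The third follows from $\beta B\leq2(P-1)/(3P+1)\leq(P-1)/P$. The last follows from $B+1/(2P)\leq2$ and $\beta\leq1/3$.

\emph{Step 2: centering.} Let $b_i=u_i-\bar u$ and $V=\frac1n\sum_i\|b_i\|^2$. Averaging $\|b_i-b_j\|^2\leq1$ over $j$ gives
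\begin{equation}\label{eq:var}
\|b_i\|^2+V\leq1,\qquad i\in C .
\end{equation}
Let $U=\|\bar u\|$ and $e=\bar u/\max\{U,P\}$, so that $\|e\|\leq1$. If $U\leq P$, then $\bar u=Pe$. If $U>P$, then \eqref{eq:ball} and the Cauchy--Schwarz inequality give
\[
\mu P\geq\|\bar v\|\geq\bar LU-\frac hn\sum_i\|u_i\|\geq\bar LU-h\sqrt{U^2+V}\geq\mu U-\frac{hV}{2P}.
\]
Hence $\|\bar u-Pe\|=U-P\leq(\kappa-1)V/(4P)\leq\chi V/2$, by \eqref{eq:const}. In both cases,
\begin{equation}\label{eq:shift}
\|u_i\|\leq\|Pe+b_i\|+\chi V/2,\qquad i\in C .
\end{equation}

\emph{Step 3: the certificate.} Put $\xi_i=\langle e,b_i\rangle$, and define
\begin{equation}\label{eq:R}
R_{ij}=v_i-v_j+hB\,(\xi_ib_j-\xi_jb_i).
\end{equation}
Since $\sum_jb_j=0$ and $\sum_j\xi_j=0$, these vectors satisfy \eqref{eq:flow}. It remains to bound their norms. Fix $i$ and $j$. By antisymmetry, we may assume that $\xi_i\geq\xi_j$. From \eqref{eq:ball},
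\begin{equation}\label{eq:split}
\|R_{ij}\|/\bar L\leq\|z\|+\beta(\|u_i\|+\|u_j\|),\qquad z:=b_i-b_j+\beta B(\xi_ib_j-\xi_jb_i).
\end{equation}
Write $b_i-b_j=D\phi$, where $D\in[0,1]$ and $\phi$ is a unit vector with $c:=\langle e,\phi\rangle\in[0,1]$. (If $D=0$, take any unit vector with $c\geq0$.) Decompose
\[
b_i=A\phi+t,\qquad b_j=(A-D)\phi+t,\qquad t\perp\phi,
\]
and set $T=\|t\|^2$ and $q=\langle e,t\rangle$. Then $\xi_i=Ac+q$ and $\xi_j=\xi_i-Dc$. From \eqref{eq:var} and $\|e\|\leq1$,
\begin{equation}\label{eq:geom}
A^2+T+V\leq1,\qquad q^2\leq(1-c^2)T\leq1 .
\end{equation}

\emph{Step 4: the first term of \eqref{eq:split}.} Substitution gives $\xi_ib_j-\xi_jb_i=D(ct-q\phi)$, so that $z=D\big((1-\beta Bq)\phi+\beta Bc\,t\big)$. By \eqref{eq:geom},
\[
\|z\|^2\leq D^2\big(1-2\beta Bq+\beta^2B^2T\big).
\]
Using $\sqrt X\leq(1+X)/2$, and then $D\leq1$ and $q\leq1$, we obtain
\begin{equation}\label{eq:first}
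\|z\|\leq D\Big(1-\beta Bq+\frac{\beta^2B^2T}2\Big)\leq1-\beta Bq+\frac{\beta^2B^2T}2-(1-D)(1-\beta B).
\end{equation}

\emph{Step 5: the second term of \eqref{eq:split}.} We apply $\|y\|\leq(\|y\|^2+r^2)/(2r)$ with $r=P+1$ and with $r=P$. As $\|e\|\leq1$ and $\|b_i\|\leq1$, this yields
\[
\|Pe+b_i\|\leq P+\frac{P\xi_i+1}{P+1}=P+(B-1)\xi_i+2-B,\qquad
\|Pe+b_j\|\leq P+\xi_j+\frac{\|b_j\|^2}{2P}.
\]
The two right-hand sides add up to $2P+Bq+Z$, where
\[
Z=2-B+(BA-D)c+\frac{\|b_j\|^2}{2P}.
\]
We claim that
\begin{equation}\label{eq:Z}
Z\leq1+(1-D)\Big(1+\frac1{2P}\Big)-\chi(T+V).
\end{equation}
If $BA<D$, then $Z\leq2-B+1/(2P)=1-\chi$, and \eqref{eq:Z} follows from $T+V\leq1$. If $BA\geq D$, we use $c\leq1$ together with
\[
\|b_j\|^2=\|b_i\|^2-2AD+D^2\leq(1-D)^2+2D(1-A)\leq(1-D)+2(1-A),
\]
and obtain
\[
Z\leq1+(1-D)\Big(1+\frac1{2P}\Big)-\Big(B-\frac1P\Big)(1-A).
\]
By \eqref{eq:const} and \eqref{eq:geom}, $(B-1/P)(1-A)\geq2\chi(1-A)\geq\chi(1-A^2)\geq\chi(T+V)$. This proves \eqref{eq:Z}. Combining it with \eqref{eq:shift} gives
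\begin{equation}\label{eq:second}
\|u_i\|+\|u_j\|\leq2P+1+Bq-\chi T+(1-D)\Big(1+\frac1{2P}\Big).
\end{equation}

\emph{Step 6: conclusion.} When \eqref{eq:first} and \eqref{eq:second} are inserted in \eqref{eq:split}, the terms in $q$ cancel, and
\[
\frac{\|R_{ij}\|}{\bar L}\leq1+\beta(2P+1)-\beta T\Big[\chi-\frac{\beta B^2}2\Big]-(1-D)\Big[1-\beta\Big(B+1+\frac1{2P}\Big)\Big].
\]
Both square brackets are nonnegative by \eqref{eq:const}. Hence $\|R_{ij}\|\leq\Gamma$.
\end{proof}

Theorem~\ref{th:fusion} now follows by combining the two lemmas.

\begin{proof}[Proof of Theorem~\ref{th:fusion}]
Take $w$ and $v_i$ from Lemma~\ref{lem:cert}, and put $u_i=w-a_i$ and $G=(1-\alpha)\gamma$. The pairs $(u_i,v_i)$ satisfy \eqref{eq:ball}, and $\|u_i-u_j\|\leq\epsilon$. Since $n=|C|\geq\alpha N$, we have $\|\bar v\|\leq G$. By \eqref{eq:param} and \eqref{eq:lower},
\[
\Gamma=L\epsilon+(\alpha-\sigma)\gamma\leq\alpha\gamma\leq\min\{G,\lambda n\},
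\]
where we also used $\alpha\leq1/2$. Lemma~\ref{lem:key} therefore supplies the certificate required by Lemma~\ref{lem:cert}, and $\{\hat x_i\}$ is the unique solution of \eqref{eq:main}.
\end{proof}

The second theorem prevents different clusters from merging.

\begin{theorem}\label{th:sep}
Let $\{w_k^\star\}$ solve \eqref{eq:aux}. The $w_k^\star$ are pairwise distinct in each of the following cases.
\begin{enumerate}
\item[(i)] Assumptions~\ref{as:cost} and~\ref{as:cluster} hold, $\sigma\geq0$, and $\gamma<M\mu\delta$.
\item[(ii)] The costs are convex and differentiable, and $\gamma<M\Delta$, with $\Delta$ as in \eqref{eq:old2}.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) multiplies the bound \eqref{eq:old2} by $2(1-\alpha)M\geq1$, and does not need the Lipschitz gradients assumed in \cite{ABJK}. Part (i) multiplies the bound of \cite{SAGP} by $M$. For equal clusters, both gains are of order $K^{1/d}$. The hypothesis $\sigma\geq0$ is already implied by \eqref{eq:lower}.
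\end{remark}

\begin{proof}
Suppose that, for some $w$, the set $S=\{k:w_k^\star=w\}$ has $s\geq2$ elements. Let $\pi_S=\sum_{k\in S}\pi_k\leq\Pi_s$, and let $v_k=\nabla g_k(w)$ for $k\in S$. The optimality conditions of \eqref{eq:aux} give $v_k=p+y_k$, where
\[
p=-\gamma\sum_{l\notin S}\pi_l\frac{w-w_l^\star}{\|w-w_l^\star\|},\qquad y_k=-\gamma\sum_{l\in S\setminus\{k\}}\pi_lr_{kl},
\]
with $r_{kl}=-r_{lk}$ and $\|r_{kl}\|\leq1$. Consequently,
\begin{equation}\label{eq:pull}
\|y_k\|\leq\gamma(\pi_S-\alpha),\qquad \|v_k\|\leq\gamma(1-\alpha).
\end{equation}
We make two observations.

(A) If vectors $z_k$ satisfy $\|z_k\|^2\leq\langle y_k,z_k\rangle$ for all $k\in S$, then $\|z_k-z_l\|\leq\gamma\pi_S$ for some $k\neq l$. Indeed, with all sums taken over $S$,
\[
\frac1{\pi_S}\sum_{k<l}\pi_k\pi_l\|z_k-z_l\|^2\leq\sum_k\pi_k\|z_k\|^2\leq\sum_k\pi_k\langle y_k,z_k\rangle\leq\gamma\sum_{k<l}\pi_k\pi_l\|z_k-z_l\|,
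\]
where the last step uses $r_{kl}=-r_{lk}$. This is impossible if every distance exceeds $\gamma\pi_S$.

(B) If $s$ points, at mutual distances at least $D>0$, lie in a ball of radius $\gamma\pi_S$, then $\gamma\geq QD/4$. Indeed, the open balls of radius $D/2$ around the points are disjoint, and they lie in a ball of radius $\gamma\pi_S+D/2\leq2\gamma\pi_S$. Comparing volumes gives $s^{1/d}\leq4\gamma\Pi_s/D$.

In case (ii), the vectors $y_k$, $k\in S$, are at mutual distances at least $\Delta>0$. Observation (A) with $z_k=y_k$ gives $\gamma\geq\Delta$. Observation (B) and \eqref{eq:pull} give $\gamma\geq Q\Delta/4$. Thus $\gamma\geq M\Delta$, a contradiction.

In case (i), let $u_k=w-\theta_k$. These vectors are at mutual distances at least $\delta$, and each pair $(u_k,v_k)$ satisfies \eqref{eq:ball} and \eqref{eq:conseq}. Since $\sigma\geq0$ means that $(\kappa-1)(1-\alpha)\leq\alpha$, we get from \eqref{eq:pull}
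\[
\|\mu u_k-p\|\leq\|y_k\|+(\kappa-1)\|v_k\|\leq\gamma\pi_S .
\]
Observation (B) gives $\gamma\geq Q\mu\delta/4$. It remains to show that $\gamma\geq\mu\delta$. If $S=[K]$, then $y_k=v_k$, and this follows from (A) with $z_k=\mu u_k$. Otherwise $\pi_S\leq1-\alpha$, and (A) with $z_k=y_k$ provides $k\neq l$ with $\|v_k-v_l\|\leq\gamma(1-\alpha)$. For this pair,
\[
\mu\delta\leq\bar L\|u_k-u_l\|\leq\|v_k-v_l\|+h(\|u_k\|+\|u_l\|)\leq\Big(1+\frac{2h}\mu\Big)(1-\alpha)\gamma=(1-\sigma)\gamma\leq\gamma .
\]
Thus $\gamma\geq M\mu\delta$, again a contradiction.
\end{proof}

Together, the two theorems give the guarantee announced in \eqref{eq:range}.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:cost} and~\ref{as:cluster} hold. If $L\epsilon\leq\sigma\gamma$ and $0<\gamma<M\mu\delta$, then \eqref{eq:main} recovers the clusters.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:fusion}, the solution is constant on each cluster, so its values solve \eqref{eq:aux}. The hypotheses imply $\sigma\geq0$, and Theorem~\ref{th:sep}(i) shows that these values are distinct.
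\end{proof}

The last theorem of this section is a converse to Corollary~\ref{cor:main}.

\begin{theorem}\label{th:sharp}
Fix $d\geq1$, cluster sizes $n_1,\ldots,n_K\geq2$, and parameters $0<\mu\leq L$, $\epsilon\geq0$, $\delta>0$. For each of the following statements, there are quadratic costs that satisfy Assumptions~\ref{as:cost} and~\ref{as:cluster} and make the statement true for all $\gamma>0$.
\begin{enumerate}
\item[(i)] Recovery implies $L\epsilon\leq\big(\sigma+\frac{\kappa-1}N\big)\gamma$.
\item[(ii)] Recovery implies $\mu\epsilon/\alpha\leq\gamma<2Q\mu\delta$.
\item[(iii)] Provided that $d\geq K-1$, recovery implies $\mu\epsilon/\alpha\leq\gamma<\mu\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $d,\mu,L,\epsilon,\delta$ and the proportions $\pi_k$. Let $\mathcal S$ be the set of $\gamma>0$ that give recovery for all $N$ and all costs satisfying the two assumptions. Corollary~\ref{cor:main} and Theorem~\ref{th:sharp}, with $N\to\infty$, show that
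\[
\{\gamma>0: L\epsilon\leq\sigma\gamma,\ \gamma<M\mu\delta\}\ \subseteq\ \mathcal S\ \subseteq\ \{\gamma>0: L\epsilon\leq\sigma\gamma,\ \gamma<8M\mu\delta\}.
\]
The first inclusion is an equality when $d\geq K-1$.
\end{remark}

\begin{remark}
If $\kappa>1/(1-\alpha)$ and $N$ is large, the right-hand side in (i) is negative. Then no $\lambda>0$ gives recovery, whatever $\epsilon$ and $\delta$ are. If $\kappa<1/(1-\alpha)$, a large enough $\delta$ always permits recovery. For equal clusters, the critical condition number is thus $K/(K-1)$.
\end{remark}

\begin{remark}
For equal clusters and $\kappa\leq1+1/(2K)$, we have $\sigma\geq1/(2K)$ and $\kappa\leq5/4$. By Corollary~\ref{cor:main}, some $\lambda$ gives recovery if $\delta>10K^{1-1/d}\epsilon$. By (ii), every $\lambda$ may fail if $\delta\leq\frac12K^{1-1/d}\epsilon$. The order $K^{1-1/d}$ is therefore optimal even when $\lambda$ is tuned to the costs.
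\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Let $C_1$ be a smallest cluster, with $n=\alpha N$ users, one of which is user $1$. Let $e$ be a unit vector. Under recovery, the users in $C_k$ have the model $w_k^\star$. For $j\notin C_1$, the vector $r_{ij}$ in \eqref{eq:kkt} is then the same for all $i\in C_1$. Subtracting the average of \eqref{eq:kkt} over $C_1$ from the equation of user $1$ gives
\begin{equation}\label{eq:nec}
\|\nabla f_1(w_1^\star)-\nabla g_1(w_1^\star)\|\leq\lambda(n-1).
\end{equation}

(i) Let $f_1(x)=\frac L2\|x\|^2$, and let $f_i(x)=\frac\mu2\|x-(\epsilon+(k-1)\delta)e\|^2$ for $i\in C_k\setminus\{1\}$ and $k\in[K]$. Both assumptions hold, since $\theta_1$ lies between $0$ and $\epsilon e$. Projecting all models onto $\R e$ increases no term of \eqref{eq:main}. The solution therefore lies on this line, which we identify with $\R$.

Assume recovery, and write $w=w_1^\star$. For $i\in C_1\setminus\{1\}$ and $j\in C_k$ with $k\geq2$, exchanging the models of $i$ and $j$ preserves the penalty and changes the total cost by $\mu(w-w_k^\star)(a_i-a_j)$. Since $a_i<a_j$ and $w\neq w_k^\star$, optimality forces $w<w_k^\star$. The optimality condition of \eqref{eq:aux} now gives $g_1'(w)=(1-\alpha)\gamma$.

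Put $X=Lw-\mu(w-\epsilon)$. Then $g_1'(w)=\mu(w-\epsilon)+X/n$ and $f_1'(w)-g_1'(w)=(n-1)X/n$. By \eqref{eq:nec}, $X\leq\lambda n=\alpha\gamma$, and hence $\mu(w-\epsilon)\geq(1-\alpha)\gamma-\lambda$. We conclude that
\[
\alpha\gamma\geq X=L\epsilon+(\kappa-1)\mu(w-\epsilon)\geq L\epsilon+(\kappa-1)\Big(1-\alpha-\frac1N\Big)\gamma,
\]
which is (i), by \eqref{eq:param}.

(ii) Let $s$ attain the minimum that defines $Q$. In a ball of radius $\delta s^{1/d}$, take a maximal set of points at mutual distances at least $\delta$. The balls of radius $\delta$ around these points cover the large ball, so there are at least $s$ points. Use $s$ of them as the $\theta_k$ of the $s$ largest clusters, and place the remaining $\theta_k$ so that all distances are at least $\delta$.

Let $f_i(x)=\frac\mu2\|x-a_i\|^2$. For $k\geq2$ and $i\in C_k$, set $a_i=\theta_k$. In $C_1$, set $a_1=\theta_1+\frac{n-1}n\epsilon e$ and $a_i=\theta_1-\frac1n\epsilon e$ for $i\neq1$. Both assumptions hold, and \eqref{eq:nec} reads $\mu\epsilon\leq\alpha\gamma$.

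Now let $\gamma\geq2Q\mu\delta$. Replacing every $a_i$, $i\in C_1$, by $\theta_1$ changes \eqref{eq:aux} only by a constant. For the modified costs, the solution of \eqref{eq:main} is constant on clusters, by symmetry and uniqueness, so its values are the $w_k^\star$. Apply Lemma~\ref{lem:cert} to the modified costs, with $C$ the union of the $s$ largest clusters and $R_{ij}=v_i-v_j$. Since
\[
\|R_{ij}\|\leq2\mu\delta s^{1/d}\leq\gamma\Pi_s=\lambda|C|,
\]
these $s$ clusters have the same $w_k^\star$. Hence recovery fails for the original costs.

(iii) Repeat the proof of (ii) with the $\theta_k$ at the vertices of a regular simplex of edge $\delta$, as in \cite{SAGP}, and with $C=[N]$. Now $\|R_{ij}\|\leq\mu\delta$, so all clusters merge when $\gamma\geq\mu\delta$.
\end{proof}

\section{Personalized federated learning with ill-conditioned costs}\label{sec:smooth}

By Theorem~\ref{th:sharp}, a guarantee for all costs with a large condition number requires a change in the formulation. We give each user a private model $y_i$, tied quadratically to the model $x_i$ that enters the penalty:
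\begin{equation}\label{eq:moreau}
\min_{\{x_i\},\{y_i\}}\ \sum_{i=1}^N\Big(f_i(y_i)+\frac1{2\eta}\|y_i-x_i\|^2\Big)+\lambda\sum_{i<j}\|x_i-x_j\| .
\end{equation}
This convex problem is \eqref{eq:main} with each $f_i$ replaced by its Moreau envelope. Such envelopes were used for personalization around a single global model in \cite{Dinh}. For large $\eta$, problem \eqref{eq:moreau} resembles convex clustering of the local minimizers, which is the one-shot approach of \cite{OneShot}.

\begin{theorem}\label{th:moreau}
Let each $f_i$ be proper, closed and $\mu$-strongly convex, with minimizer $a_i$. Suppose that $\|a_i-a_j\|\leq\epsilon$ within clusters, and that the means $\bar a_k=\frac1{n_k}\sum_{i\in C_k}a_i$ are at mutual distances at least $\bar\delta$. Fix $\tau\in(0,1)$ and let $\eta=1/(\tau\alpha\mu)$. If $\gamma>0$ and
\[
\frac{\epsilon}{(1-\tau)\alpha}\leq\eta\gamma<M\,\frac{\bar\delta-\tau\alpha\epsilon}{1+\tau\alpha},
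\]
then the models $x_i$ in the solution of \eqref{eq:moreau} recover the clusters.
\end{theorem}

\begin{remark}
The range is nonempty for small $\tau$ as soon as $\bar\delta>\epsilon/(\alpha M)$. This is what Corollary~\ref{cor:main} requires when $\kappa=1$, but no smoothness is now assumed.
\end{remark}

\begin{proof}
The envelope $\tilde f_i(x)=\min_y\{f_i(y)+\frac1{2\eta}\|y-x\|^2\}$ has minimizer $a_i$ and conjugate $f_i^*+\frac\eta2\|\cdot\|^2$. A proper closed convex function is $c$-strongly convex if and only if its conjugate is $(1/c)$-smooth \cite[Theorem 5.26]{Beck}. Hence the $\tilde f_i$ satisfy Assumption~\ref{as:cost} with
\[
\tilde L=\frac1\eta,\qquad \tilde\mu=\frac1{\eta+1/\mu}=\frac1{\eta(1+\tau\alpha)}.
\]
The corresponding parameters satisfy $\tilde\kappa=1+\tau\alpha$ and $\tilde\sigma\geq(1-\tau)\alpha$.

Let $\tilde\theta_k$ minimize $\sum_{i\in C_k}\tilde f_i$, and put $u_i=\tilde\theta_k-a_i$ for $i\in C_k$. The gradients at $\tilde\theta_k$ average to zero, and $\|u_i\|\leq\|\bar u\|+\epsilon$. Averaging \eqref{eq:ball} therefore gives $(\tilde L+\tilde\mu)\|\bar u\|\leq(\tilde L-\tilde\mu)(\|\bar u\|+\epsilon)$, that is, $\|\tilde\theta_k-\bar a_k\|\leq\tau\alpha\epsilon/2$. Thus Assumption~\ref{as:cluster} holds with $\delta=\bar\delta-\tau\alpha\epsilon>0$, and Corollary~\ref{cor:main} applies.
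\end{proof}

\section{Conclusion}\label{sec:conclusion}

We described the penalty weights for which sum-of-norms personalization recovers the clusters, using only the minimizers and curvature bounds of the costs. The lower bound is exact, and it identifies the critical condition number $1/(1-\alpha)$. The upper bound has the optimal order in every dimension, but its exact constant for $d<K-1$ remains open. These are worst-case statements, and particular costs may be recovered outside the range, for instance when \eqref{eq:old1} happens to hold. It would also be of interest to find an exact lower bound when only the cluster costs $g_k$ are strongly convex, as in \cite{SAGP}.

\appendices
\section{Further insights from two special cases}

\textbf{Costs for which the usual certificate fails}. Let $d=K=2$, $\pi_1=\alpha$, $1<\kappa<1/(1-\alpha)$ and $\epsilon>0$. Take $\gamma=L\epsilon/\sigma$, $\delta>\gamma/\mu$ and $P=(1-\alpha)\gamma/\mu$, and let $e_1,e_2$ be the coordinate vectors. The users in $C_2$ have the cost $\frac\mu2\|x-2\delta e_1\|^2$. All but two users in $C_1$ have the cost $\frac\mu2\|x\|^2$. The other two have the costs
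\[
\tfrac12\big\langle x-a_\pm,\,(\bar LI+hO_\pm)(x-a_\pm)\big\rangle,\qquad a_\pm=-\tfrac\epsilon2(\sqrt3,\pm1),
\]
where $O_\pm$ is the reflection that maps $u_\pm=Pe_1-a_\pm$ to $\pm\|u_\pm\|e_2$. These two Hessians have eigenvalues $\mu$ and $L$, and the points $0,a_+,a_-$ are at mutual distance $\epsilon$.

Let $N\to\infty$ with $\alpha$ fixed. Then $g_1\to\frac\mu2\|\cdot\|^2$ locally uniformly, and strong convexity gives $\theta_1\to0$ and $w_1^\star\to Pe_1$. For large $N$, Corollary~\ref{cor:main} thus guarantees recovery. However, the distance between the gradients of the two exceptional users at $w_1^\star$ tends to
\[
\bar L\epsilon+2h\|u_+\|\geq\bar L\epsilon+2hP+\sqrt3\,h\epsilon>L\epsilon+2hP=\alpha\gamma,
\]
so \eqref{eq:old1} fails for large $N$.

\textbf{Least squares with Gaussian features}. Condition numbers close to $1$ arise when the features are isotropic and each user has enough samples. Let
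\[
f_i(x)=\frac1{2m}\|X_ix-X_i\theta_k^\circ-z_i\|^2,\qquad i\in C_k .
\]
Here $X_i\in\R^{m\times d}$ has independent standard normal entries, $z_i\sim\mathcal N(0,\nu^2I_m)$ is independent of $X_i$, $\nu>0$, and the true models $\theta_k^\circ$ are at mutual distances at least $\delta_0>0$. The gradient differences between users are almost surely unbounded on $\R^d$, so the explicit range in \cite[Theorem 3]{ABJK} does not apply.

\begin{corollary}
Let $\zeta\in(0,1)$ and $\omega=\big(\sqrt d+\sqrt{2\log(3N/\zeta)}\big)/\sqrt m$. If $\omega\leq\frac\alpha{10}\min\{1,M\delta_0/\nu\}$, then \eqref{eq:main} with $\gamma=M\delta_0/2$ recovers the clusters with probability at least $1-\zeta$.
\end{corollary}

\begin{proof}
For $t\geq0$, the singular values of $X_i$ lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{Vershynin}. Given $X_i$, the projection of $z_i$ onto the range of $X_i$ has norm at most $\nu(\sqrt d+t)$ with probability at least $1-e^{-t^2/2}$, by Gaussian concentration \cite[Proposition 5.34]{Vershynin}. For $t=\sqrt{2\log(3N/\zeta)}$, these events hold for all users with probability at least $1-\zeta$. We work on this event, and note that $\omega\leq\alpha/10\leq1/20$.

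Assumption~\ref{as:cost} holds with $\mu=(1-\omega)^2\geq0.9$ and $L=(1+\omega)^2$. Hence $\kappa-1=4\omega/(1-\omega)^2\leq\alpha/2$ and $\sigma\geq\alpha/2$. For $i\in C_k$,
\[
\|a_i-\theta_k^\circ\|\leq\frac{\nu\omega}{1-\omega},\qquad
\|\theta_k-\theta_k^\circ\|\leq\frac{\|\nabla g_k(\theta_k^\circ)\|}\mu\leq\frac{(1+\omega)\nu\omega}{(1-\omega)^2}\leq1.2\,\nu\omega .
\]
Since $Q\leq2/\Pi_2\leq1/\alpha$, we have $\alpha M\leq1/2$, and so $\nu\omega\leq\delta_0/20$. Assumption~\ref{as:cluster} therefore holds with $\epsilon=2\nu\omega/(1-\omega)$ and $\delta=0.88\,\delta_0$. Finally, $L\epsilon/\sigma\leq5\nu\omega/\alpha\leq M\delta_0/2<M\mu\delta$, and Corollary~\ref{cor:main} applies.
\end{proof}

\end{document}
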